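# An Iteration Algorithm for American Options Pricing with Horizon-Free Error Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li (2022) proved a finite sample bound for fitted policy iteration in optimal stopping. With $N$ exercise dates and a fixed maturity, that argument multiplies the regression error by a factor of order $N^2$. We change the improvement step and prove that each evaluation error costs no more than a constant times the price of an American option written on that error. This holds for arbitrary errors, and $O(\log N\log M)$ iterations with $M$ paths each suffice. With least squares over an arbitrary function class, the factor $N^2$ becomes $\sqrt N$, and the resulting estimation error is minimax optimal up to logarithms. With a second evaluation step, which fits in a pathwise maximum norm, no power of $N$ multiplies any term of the bound. The output is a nonrandomized Markov exercise rule.

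**Keywords:** American options; error propagation; minimax rate; optimal stopping; policy iteration

## 1. Introduction

An American option on several assets is usually priced by restricting exercise to $N$ dates and learning an exercise rule from simulated paths. A good approximation of continuous exercise needs large $N$, so the dependence of error bounds on $N$ matters.

The regression methods of Longstaff and Schwartz [1] and Tsitsiklis and Van Roy [2] work backward in time. Zanger [3,4] bounded the error of the first for general function classes. His bounds only require approximation of the optimal continuation value, but their constants are exponential in $N$ (see also [5]). For linear projections, [2] gives a factor $\sqrt N$ for the fitted values, and the usual passage to the payoff of the greedy rule adds a sum over dates. Direct search over exercise rules [6,7,8] can have logarithmic dependence on $N$ [7]. It controls the initial price, but not the mean square loss over states.

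Policy iteration treats all dates at once. Kolodko and Schoenmakers [9] gave a scheme that terminates within $N$ steps, and its stability was studied in [10]. Greedy improvement can need linearly many steps [11]. Versions with randomized exercise appear in [12,13,14], and Chen and Goldberg [15] gave a dual expansion with error $1/J$ after $J$ nested conditional expectations. Our concern is the case in which each evaluation is a regression that is accurate only in mean square.

For this case Li [16] (Theorem 2) obtained, in the notation of Sections 2 and 4,

$$
\mathrm E\|C^*-C^{\tau^J}\|\le c_1\log M\sqrt{\frac{\log\mathcal N}{M}}+c_2\sup_{f'\in\mathcal F}\inf_{f\in\mathcal F}\|f-C^{\tau(f')}\|+c_3\gamma^{J/2}B. \tag{1}
$$

Here $\mathcal N$ is a covering number of $\mathcal F$ at a single date, and $\tau(f')$ is the greedy rule of $f'$. The constants come from Lemma 12 of Antos et al. [17] and contain $(1-\gamma)^{-2}$. For interest rate $r$ and maturity $T$ we have $\gamma=e^{-rT/N}$. This factor is then of order $N^2$, and the last term is small only when $J\gg N$. For general decision processes, nonstationary policies lower the factor to $(1-\gamma)^{-1}$ [18].

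In this paper we replace greedy improvement by a multiplicative update of exercise probabilities and prove three things.

(a) Evaluation errors propagate through their Snell envelopes, with absolute constants, while the iteration error decays like $\exp(-cJ/\log N)$ (Theorem 2).

(b) With Li's regression step, the factor in the first two terms is $\sqrt N$ up to logarithms (Theorem 3). No method has a better estimation term, apart from logarithms (Proposition 1).

(c) With a min–max evaluation step, the factor is logarithmic in $N$, for an arbitrary finite class (Theorem 4).

Our approximation terms refer to the rules that our algorithm visits, so they are not the term in (1). Proposition 2 shows that a change is unavoidable: with the term in (1), every method needs $c_2$ at least of order $N$.

Several ingredients are borrowed. Cautious policy updates are due to Kakade and Langford [19], multiplicative updates from fitted values are used in [20], and geometrically increasing steps in [21]. The factor $1+\eta x$ is that of the Prod algorithm [22]. Starting with a small weight, so as to lose almost nothing against one distinguished action, is an idea of [23,24]. The min–max step follows the principle of estimation by pairwise tests [25], with weights like those in pathwise proofs of Doob's inequality [26].

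Section 2 sets up the problem, and Section 3 gives the algorithm. Section 4 contains the error bounds and Section 5 the lower bounds. Section 6 concludes. The proofs are in Appendix A.

## 2. Pricing of American Options and Exercise Rules

Let $X_0,\dots,X_N$, $N\ge2$, be a Markov chain in $\mathbb R^d$, possibly inhomogeneous in time. Let $\gamma\in(0,1]$, and let the payoff satisfy $0\le g\le B$. All functions are measurable. The decision states form the set $D=\{1,\dots,N-1\}\times\mathbb R^d$. The optimal values are given by $V^*(N,\cdot)=g$ and

$$
C^*(n,x)=\gamma\mathrm E[V^*(n+1,X_{n+1})\mid X_n=x],\qquad V^*=\max\{g,C^*\}\ \text{ on }D.
$$

An *exercise rule* is a function $p:D\to[0,1]$, read as the probability of exercising. Its values are given by $V^p(N,\cdot)=g$ and

$$
C^p(n,x)=\gamma\mathrm E[V^p(n+1,X_{n+1})\mid X_n=x],\qquad V^p=pg+(1-p)C^p\ \text{ on }D.
$$

We have $0\le V^p\le V^*\le B$ and $0\le C^p\le C^*\le B$.

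A rule with values in $\{0,1\}$ defines a consistent family of stopping times: $\tau_n$ is the first $k\ge n$ with $p(k,X_k)=1$, or $N$ if there is none. We then write $V^\tau$ and $C^\tau$, so that $C^\tau(n,x)=\mathrm E[\gamma^{\tau_{n+1}-n}g(X_{\tau_{n+1}})\mid X_n=x]$. The greedy rule $\tau(f)$ exercises where $g\ge f$.

For bounded $\varphi$ on $D$, put $Q\varphi(N-1,\cdot)=0$ and

$$
Q\varphi(n,x)=\gamma\mathrm E[\varphi(n+1,X_{n+1})\mid X_n=x],\qquad 0\le n\le N-2.
$$

Then $C^*-C^p=Q(V^*-V^p)$, and similarly for two rules. The *Snell envelope* of a bounded $e\ge0$ is defined on $D$ by the backward recursion

$$
Re=\max\{e,\,QRe\}. \tag{2}
$$

Thus $Re$ is the price of an American option with payoff $e$. The next result is an inexact version of the policy improvement property.

**Theorem 1.** *Let $f$ be bounded, and let the rules $p,p'$ satisfy $(p'-p)(g-f)\ge0$ and $p'\ge p/2$ on $D$. Then*

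$$
V^{p'}\ge V^p-R|f-C^p|.
$$

The error is charged at one stopping time, instead of being summed over dates. This uses the condition $p'\ge p/2$, which the greedy update violates.

## 3. Iteration Algorithm

With $1/0=\infty$, set

$$
H=\min\Big\{N,\,1+\frac1{1-\gamma}\Big\},\quad L=1+\log H,\quad \rho=1+\frac1{20L},\quad \eta_j=\frac{\rho^{j-1}}{40B}.
$$

We will use that $\sum_{k=0}^{N-2}\gamma^k\le H-1$, that $\rho\le1.05$, and that $\rho^{-J}\le e^{-J/(21L)}$.

*Improvement step.* Start from $p_1\equiv1/H$. Given an estimate $f_j$ of $C^{p_j}$, define pointwise

$$
p_{j+1}=\begin{cases}\min\{1,\ p_j(1+\eta_j(g-f_j))\},& g\ge f_j,\\ p_j/2,& g<f_j.\end{cases} \tag{3}
$$

We call these cases a *growth step* and a *halving step*. Only the functions $f_j$ need to be stored. For $J\ge2$, the output is the nonrandomized family

$$
\tau^J_n=\min\big(\{k: n\le k<N,\ p_J(k,X_k)\ge1/H\}\cup\{N\}\big). \tag{4}
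$$

*Evaluation step.* Along a path, define $Y_{N-1}=\gamma g(X_N)$ and

$$
Y_{n-1}=\gamma\big[p_j(n,X_n)g(X_n)+(1-p_j(n,X_n))Y_n\big]. \tag{5}
$$

By backward induction, $0\le Y_n\le B$ and $\mathrm E[Y_n\mid X_0,\dots,X_n]=C^{p_j}(n,X_n)$. Let $\mathrm P_M$ denote the average over $M$ new independent paths.

The first way to fit is the pooled regression of [16] over a class $\mathcal F$ of functions of $(n,x)$:

$$
\hat f_j\in\arg\min_{f\in\mathcal F}\ \mathrm P_M\frac1N\sum_{n=0}^{N-1}(f(n,X_n)-Y_n)^2,\qquad f_j=\psi_B\hat f_j. \tag{6}
$$

Here $\psi_B$ is truncation to $[-B,B]$. As usual, we assume that minimizers exist and that minimizers and suprema are measurable.

The second way uses a finite class $\mathcal G$ of functions $D\to[0,B]$. For $f,h\in\mathcal G$, put $\mu_0=0$ and

$$
\mu_n=\max_{1\le k\le n}|h-f|(k,X_k),\qquad w_n=(\mu_n-\mu_{n-1})\,\mathrm{sign}(h-f)(n,X_n).
$$

The weights select the dates at which the disagreement between $f$ and $h$ sets a new record. Define

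$$
\Gamma(f,h)=\sum_{n=1}^{N-1}w_n\big(Y_n-f(n,X_n)\big)-\frac{\mu_{N-1}^2}{4},\qquad f_j\in\arg\min_{f\in\mathcal G}\max_{h\in\mathcal G}\mathrm P_M\Gamma(f,h). \tag{7}
$$

**Algorithm 1.** Multiplicative policy iteration.

**Require:** sample sizes $M,M'$, an integer $J\ge2$, and a class $\mathcal F$ or $\mathcal G$.

1. Set $p_1\equiv1/H$.
2. For $j=1,\dots,J-1$: simulate $M$ new paths, compute (5), fit $f_j$ by (6) or (7), and define $p_{j+1}$ by (3).
3. Define $\tau^J$ by (4).
4. Return $\tau^J$ and the average $\widehat V_0$ of $\gamma^{\tau_1^J}g(X_{\tau_1^J})$ over $M'$ further paths.

## 4. Convergence Analysis

The first result is deterministic and makes no assumption on the size or origin of the errors. Let $A=(H-1)^{-1}\sum_{k=0}^{N-2}Q^k$. This is a positive operator on functions on $D$, with $A1\le1$.

**Theorem 2.** *Let $f_1,\dots,f_{J-1}$ be any bounded functions, and define $p_j$ by (3). Put $e_j=|f_j-C^{p_j}|$ and $W=2\sum_{j<J}Re_j$. Then, on $D$,*

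$$
V^*-V^{p_J}\le 3.5\,B\rho^{-J}+W\qquad(J\ge1), \tag{8}
$$

$$
V^*-V^{\tau^J}\le 11B\rho^{-J}+2W+AW\qquad(J\ge2). \tag{9}
$$

For the statistical results we use the norms

$$
\nu_n(\varphi)^2=\mathrm E\,\varphi(n,X_n)^2,\qquad \|\varphi\|^2=\frac1N\sum_{n=0}^{N-1}\nu_n(\varphi)^2,\qquad \|\varphi\|_{\max}^2=\mathrm E\max_{1\le n<N}\varphi(n,X_n)^2.
$$

They are computed on a path independent of the training data. The second is the norm in (1). Let $\mathcal N_1$ denote the empirical $L^1$ covering number, and set

$$
\mathcal N=\max_{0\le n<N}\ \sup_{\mathbf x\in(\{n\}\times\mathbb R^d)^M}\mathcal N_1(B/M,\psi_B\mathcal F,\mathbf x).
$$

For $B\ge1$ this is at most the covering number in [16], which has radius $1/(MB)$.

**Theorem 3.** *Run Algorithm 1 with (6), and let $\mathcal E=\max_{j<J}\mathrm E\inf_{f\in\mathcal F}\|f-C^{p_j}\|$. Then*

$$
\mathrm E\|C^*-C^{\tau^J}\|\le J\sqrt H\left(600B\sqrt{\frac{1+\log\mathcal N}{M}}+9\,\mathcal E\right)+11B\,e^{-J/(21L)}. \tag{10}
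$$

The three terms are estimation, approximation and iteration errors, as in (1). For $M\ge2$ and $J=\lceil11L\log M\rceil$, the last is at most $11B/\sqrt M$. The factor on the first two is then $O(\sqrt H\log H\log M)$ in place of $(1-\gamma)^{-2}$. The case $\gamma=1$ is included.

The factor $\sqrt H$ arises only in passing from $\|e_j\|$ to $\|Re_j\|$. The evaluation step (7) avoids it and gives a bound at every date.

**Theorem 4.** *Run Algorithm 1 with (7), and let $\mathcal E_{\max}=\max_{j<J}\mathrm E\min_{f\in\mathcal G}\|f-C^{p_j}\|_{\max}$. Then*

$$
\mathrm E\max_{0\le n<N}\nu_n(C^*-C^{\tau^J})\le J\left(138B\sqrt{\frac{\log(2|\mathcal G|)}{M}}+66\,\mathcal E_{\max}\right)+11B\,e^{-J/(21L)}. \tag{11}
$$

*In particular, the right side bounds $\mathrm E\|C^*-C^{\tau^J}\|$.*

No convexity or linear structure is needed. For example, let $\mathcal G$ consist of the clipped neural networks in $(n,x)$ of a fixed architecture with $s$ weights of $b$ bits each. Then $\log|\mathcal G|\le sb$, so the estimation term is $B\sqrt{sb/M}$ up to logarithms. This quantifies the benefit of sharing one function across dates, as proposed in [16]. An infinite class can be replaced by a $\delta$-net for $\|\cdot\|_{\max}$, which increases $\mathcal E_{\max}$ by at most $\delta$.

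**Remark 1.** Neither $\mathcal E$ nor the approximation term in (1) dominates the other in general. Both are at most $\sup_p\inf_{f\in\mathcal F}\|f-C^p\|$. Both vanish if the transition kernels have the form $\sum_{k\le v}\phi_{n,k}(x)\lambda_{n,k}(dy)$ and $\mathcal F$ consists of the datewise linear combinations of the $\phi_{n,k}$. For a given model and class, all these approximation errors may depend on $N$.

**Remark 2.** For an unbounded $g\ge0$, run the algorithm with $\min\{g,B\}$. Restoring $g$ cannot lower $C^{\tau^J}$, and it raises $C^*(n,X_n)$ by at most $\mathrm E[\max_k(g(X_k)-B)^+\mid X_n]$. Hence (10) and (11) hold with the extra term $\|\max_k(g(X_k)-B)^+\|_2$, the approximation errors being those of the truncated problem.

**Corollary 1.** *Let $X_0=x_0$, $V_0=C^*(0,x_0)$ and $\bar V_0=C^{\tau^J}(0,x_0)$. With (6), $\mathrm E|V_0-\bar V_0|$ is at most the right side of (10) with $\sqrt N$ in place of $\sqrt H$. With (7), it is at most the right side of (11). Replacing $\bar V_0$ by $\widehat V_0$ adds at most $B/(2\sqrt{M'})$.*

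## 5. Examples and Lower Bounds

We give one example for each term. A *method* is any map, possibly randomized, from $K$ independent paths to a $\{0,1\}$-valued rule $\hat\tau$. It may know the payoff and the family of possible laws. Recall that $\gamma^N=e^{-rT}$ does not depend on $N$ in the pricing problem.

### 5.1. Estimation Error

**Proposition 1.** *Let $v,K\ge1$. There are a payoff and a finite family of chains on $v+3$ states such that every method has, for one of these chains,*

$$
\mathrm E\|C^*-C^{\hat\tau}\|\ge\frac{\gamma^NB}{48}\min\Big\{1,\sqrt{\frac{(N-1)v}{K}}\Big\}.
$$

Let $\mathcal F$ contain all functions of $(n,x)$ supported on these states. Then $\mathcal E=0$ and $\log\mathcal N\le(v+3)\log(2M+1)$. Algorithm 1 trains on $K=(J-1)M$ paths. So for fixed $\gamma^N$, the estimation term of (10) is optimal jointly in $N$, $v$ and $K$, up to logarithms. Restricting the function values to multiples of $B/M$ in $[0,B]$ gives the same conclusion for (11). The construction hides one decision at a random date, as in Jin et al. [27].

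### 5.2. Approximation Error

**Proposition 2.** *Let $N\ge4$ and $K\ge1$. There are a payoff, a class $\mathcal F=\{f\}$ and a finite family of chains, each with $\|f-C^{\tau(f)}\|\le2B/N$, such that every method has $\mathrm E\|C^*-C^{\hat\tau}\|\ge\gamma^NB/512$ for one of these chains.*

Let $M,J\to\infty$. It follows that any method satisfying (1), with $\gamma<1$ and constants depending only on $N,\gamma,B$, has $c_2\ge\gamma^NN/1024$.

### 5.3. Number of Iterations

**Proposition 3.** *Let $N\ge4$ and $\gamma^N\ge1/2$. There is a problem on which greedy policy iteration with exact evaluation has $\|C^*-C^{\tau^J}\|\ge B/8$ for all $J\le N/2$. This holds whether it starts from immediate exercise or from holding to maturity.*

Thus the algorithm of [16] does not satisfy (10). The mechanism is the slow movement of the exercise boundary described in [11].

## 6. Conclusions

With the update (3), an evaluation error is paid for at one stopping time. This gives a nearly minimax bound for fitted policy iteration with least squares, and a bound with only logarithmic factors in $N$ for min–max evaluation.

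We do not know whether the factor $J$ in (10) and (11) can be removed by another algorithm. The constants are not optimized, and we report no numerical experiments. Theorem 4 is a statistical statement, and we make no claim that (7) can be solved efficiently for a large nonconvex class.

## Appendix A. Proofs

**Proof of Theorem 1.** Put $e=|f-C^p|$ and $\varphi=V^p-V^{p'}$. Then

$$
\varphi=(p-p')(g-f)+(p-p')(f-C^p)+(1-p')Q\varphi.
$$

The first term is nonpositive, and $|p-p'|\le p'$. Hence $\varphi\le p'e+(1-p')Q\varphi\le\max\{e,Q\varphi\}$. Backward induction and (2) give $\varphi\le Re$. □

**Lemma A1.** *Let $\varphi,U,h$ be bounded on $D$, with $U,h\ge0$ and $QU\le U$. If $\varphi\le\max\{U,h+Q\varphi\}$, then $\varphi\le U+(H-1)Ah$.*

**Proof.** Put $\Psi=U+\sum_{k=0}^{N-2}Q^kh$. Since $Q^{N-1}h=0$ on $D$, we have $\Psi\ge\max\{U,h+Q\Psi\}$. Backward induction gives $\varphi\le\Psi$. □

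**Proof of Theorem 2.** Write $V_j=V^{p_j}$ and $C_j=C^{p_j}$. For notational convenience put $f_J=C_J$, so that $e_J=0$, and define $p_{J+1}$ by (3).

*Step 1: a decreasing sequence.* For $1\le j\le J$, define

$$
W_j=\sum_{i<j}Re_i+\sum_{i\le j}Re_i,\qquad q_j=V^*-V_j-W_j,\qquad y_j=q_j^+,\qquad S_j=\sum_{i=1}^j\eta_iy_i.
$$

Put $q_0=y_0=B$ and $S_0=0$. The functions $W_j$ increase with $j$, and they satisfy $W_j\ge e_j$, $QW_j\le W_j$ and $W_J=W$.

Theorem 1 applies to (3) and gives $q_j\le q_{j-1}-Re_j\le q_{j-1}-e_j$ for $j\ge2$. The same inequality is clear for $j=1$. Therefore $y_j$ is nonincreasing in $j$. At a state where $y_m>0$, we also have $e_i\le y_{i-1}-y_i$ for all $i\le m$.

We prove by induction on $j$ that

$$
S_j\le\tfrac{13}{12}L\quad\text{on }D. \tag{A1}
$$

Assume this for $j-1$. For $1\le m\le j$, summation by parts gives

$$
\eta_my_m+\sum_{i=1}^m\eta_i(y_{i-1}-y_i)=\eta_1B+(\rho-1)S_{m-1}\le\frac1{40}+\frac{13}{240}<\frac1{12}.
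$$

Consequently, for $1\le m\le j$,

$$
\eta_my_m\le\tfrac1{12}\ \text{ on }D,\qquad\sum_{i\le m}\eta_ie_i\le\tfrac1{12}\ \text{ where }y_m>0. \tag{A2}
$$

We now bound $S_j$ at a fixed state.

*Step 2: states with $g\ge C^*$.* Here $q_i=(1-p_i)(g-C_i)-W_i$. If $y_i>0$, then $p_i<1$ and $g>C_i$, so

$$
y_i\le g-C_i-e_i\le g-f_i.
$$

If $y_1=0$, then $S_j=0$. Otherwise let $m\le j$ be the last index with $y_m>0$. Every $i<m$ is a growth step with $p_{i+1}<1$, and so

$$
1>p_m\ge H^{-1}\prod_{i<m}(1+\eta_iy_i).
$$

We have $\log(1+t)\ge12t/13$ for $0\le t\le1/12$. With (A2), this gives

$$
S_j=S_{m-1}+\eta_my_m\le\tfrac{13}{12}\log H+\tfrac1{12}. \tag{A3}
$$

*Step 3: states with $g<C^*$.* We show that

$$
S_j\le QS_j+1/H. \tag{A4}
$$

Put

$$
t_i=C^*-W_i-g,\qquad u_i=C_i-g,\qquad z_i=(t_i-u_i)^+.
$$

The sequence $t_i$ is nonincreasing. Since $t_i-u_i=Q(V^*-V_i)-W_i\le Qq_i$, we have $z_i\le Qy_i$. By (A2), $\eta_iz_i\le1/12$ for $i\le j$. Moreover,

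$$
q_i=(1-p_i)(t_i-u_i)+p_it_i\le(1-p_i)z_i+p_it_i=z_i+p_i\min\{t_i,u_i\}.
$$

Let $m\le j$ be the last index with both $t_m>0$ and $y_m>0$, or $m=0$ if there is none. For $m<i\le j$ we have $y_i\le z_i$. For $1\le i\le m$ we have $y_i=q_i$ and $t_i>0$. Thus (A4) follows from

$$
\sum_{i=1}^m\eta_ip_i\min\{t_i,u_i\}\le p_1. \tag{A5}
$$

To prove (A5), assume $m\ge1$. At a growth step $i\le m$, we have $u_i\le e_i-(g-f_i)\le e_i$ and $p_{i+1}-p_i\le\eta_ip_i(g-f_i)$. Hence

$$
\eta_ip_iu_i\le p_i-p_{i+1}+p_i\eta_ie_i,\qquad \eta_it_i\le\eta_iz_i+\eta_ie_i\le\tfrac16. \tag{A6}
$$

Next consider a maximal run $a,a+1,\dots,a'$ of halving steps within $\{1,\dots,m\}$. If $a>1$, then $a-1$ is a growth step, so $\eta_at_a\le\rho\eta_{a-1}t_{a-1}\le\rho/6$. If $a=1$, then $\eta_at_a\le1/40\le\rho/6$. Since $\rho\le1.05$ and $p_{a'+1}\le p_a/2$,

$$
\sum_{i=a}^{a'}\eta_ip_it_i\le\frac{\rho p_a}{6}\sum_{k\ge0}\Big(\frac\rho2\Big)^k\le\frac5{12}p_a\le p_a-p_{a'+1}-\frac{p_a}{12}. \tag{A7}
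$$

Add the first inequality of (A6) over the growth steps and (A7) over the runs. Using (A2), the left side of (A5) is at most

$$
p_1-p_{m+1}-\frac1{12}\sum_{\text{runs}}p_a+\frac1{12}\max_{i\le m+1}p_i.
$$

The sequence $p_i$ does not decrease at growth steps and decreases along runs. Its maximum is therefore attained at $m+1$ or at the first index of a run. In both cases the last expression is at most $p_1$. This proves (A5).

*Step 4: proof of (8).* By (A3) and (A4), Lemma A1 applies to $S_j$ with the constants $U=\frac{13}{12}\log H+\frac1{12}$ and $h=1/H$. It gives $S_j\le U+1=\frac{13}{12}L$, which completes the induction. Now (A2) gives

$$
y_J\le\frac1{12\eta_J}=\frac{10}3B\rho^{1-J}\le3.5B\rho^{-J}.
$$

This is (8).

*Step 5: proof of (9).* Put $b=3.5B\rho^{-J}$ and $\varphi=V_J-V^{\tau^J}$.

Consider a state with $p_J\ge1/H=p_1$. At least one of the steps $1,\dots,J-1$ is a growth step, and we let $i$ be the last. Then $p_J\le2^{-(J-1-i)}$, so $J-i\le1+\log_2H\le L/\log2$. Hence $\rho^{J-i}\le e^{1/(20\log2)}<1.1$. Since $g\ge f_i$, inequality (8) at index $i$ gives

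$$
C_J-g\le C^*-f_i\le Q(V^*-V_i)+e_i\le1.1b+W.
$$

At such a state, $\varphi=(1-p_J)(C_J-g)\le1.1b+W$.

At a state with $p_J<1/H$, the rule $\tau^J$ continues. Using $g\le V^*$ and (8),

$$
\varphi=p_J(g-C_J)+Q\varphi=\frac{p_J}{1-p_J}(g-V_J)+Q\varphi\le\frac{b+W}{H-1}+Q\varphi.
$$

Lemma A1 gives $\varphi\le2.1b+W+AW$. Adding (8) proves (9), because $3.1\times3.5<11$. □

**Lemma A2.** *In the setting of Theorem 2, with $J\ge2$,*

$$
\|C^*-C^{\tau^J}\|\le11B\rho^{-J}+6\sqrt H\sum_{j<J}\|e_j\|, \tag{A8}
$$

$$
\max_{0\le n<N}\nu_n(C^*-C^{\tau^J})\le11B\rho^{-J}+6\sum_{j<J}\|e_j\|_{\max}. \tag{A9}
$$

**Proof.** Extend functions on $D$ by zero at dates $0$ and $N$. By (9),

$$
0\le C^*-C^{\tau^J}\le11B\rho^{-J}+Q(2W+AW).
$$

Jensen's inequality gives $\nu_n(Q\varphi)\le\gamma\nu_{n+1}(\varphi)$. So for both $\|\cdot\|$ and $\max_n\nu_n$, the operator $Q$ has norm at most $\gamma$, and $A$ has norm at most one. In either norm, the last term is therefore at most six times the sum of the norms of the $Re_j$.

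By (2), $(Re)^2\le e^2+(QRe)^2$. Hence

$$
\nu_n(Re)^2\le\sum_{k=n}^{N-1}\gamma^{2(k-n)}\nu_k(e)^2,\qquad 1\le n<N.
$$

Summing over $n$ gives $\|Re\|^2\le(H-1)\|e\|^2$, which proves (A8).

Backward induction in (2) gives $Re(n,X_n)\le\mathrm E[\max_{n\le k<N}e(k,X_k)\mid X_0,\dots,X_n]$. Thus $\nu_n(Re)\le\|e\|_{\max}$, which proves (A9). □

In the next two proofs we condition on the paths of the first $j-1$ iterations, so that $C=C^{p_j}$ is fixed.

**Proof of Theorem 3.** We use Theorem 11.4 of Györfi et al. [28] with $\epsilon=1/2$, which states the following. Let $|Y|\le1$, let $m(x)=\mathrm E[Y\mid X=x]$, and let $\mathcal H$ be a class of functions bounded by one in absolute value. Put $\Lambda_f=(f(X)-Y)^2-(m(X)-Y)^2$. Then, for $M$ independent copies of $(X,Y)$ and all $\alpha,\beta>0$,

$$
\mathrm P\big(\exists f\in\mathcal H:\ \mathrm E\Lambda_f-2\mathrm P_M\Lambda_f\ge\alpha+\beta\big)\le14\sup_{\mathbf x}\mathcal N_1(\beta/40,\mathcal H,\mathbf x)\,e^{-\alpha M/2568}.
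$$

Let $\Lambda_{n,f}=(f(n,X_n)-Y_n)^2-(C(n,X_n)-Y_n)^2$, so that $\mathrm E\Lambda_{n,f}=\nu_n(f-C)^2$. Apply the cited theorem at date $n$, after dividing by $B$, with $\beta=40/M$. Integration over $\alpha$ gives

$$
\mathrm E\sup_{f\in\psi_B\mathcal F}\big(\mathrm E\Lambda_{n,f}-2\mathrm P_M\Lambda_{n,f}\big)\le B^2\,\frac{40+2568(1+\log(14\mathcal N))}{M}\le10^4B^2\,\frac{1+\log\mathcal N}{M}.
$$

Truncation does not increase the empirical loss. So (6) gives $\sum_n\mathrm P_M\Lambda_{n,f_j}\le\sum_n\mathrm P_M\Lambda_{n,f}$ for every $f\in\mathcal F$. Averaging over $n$ and taking expectations,

$$
\mathrm E\|f_j-C\|^2\le10^4B^2\,\frac{1+\log\mathcal N}{M}+2\inf_{f\in\mathcal F}\|f-C\|^2.
$$

Take square roots, apply Jensen's inequality, and remove the conditioning:

$$
\mathrm E\|e_j\|\le100B\sqrt{(1+\log\mathcal N)/M}+\sqrt2\,\mathcal E. \tag{A10}
$$

Substitution in (A8) proves (10). □

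**Proof of Theorem 4.** Choose $f^\circ\in\mathcal G$ to minimize $\alpha=\|f^\circ-C\|_{\max}$. For a pair $(f,h)$, write $\mu=\mu_{N-1}$, so that $\mathrm E\mu^2=\|h-f\|_{\max}^2$. Whenever $w_n\ne0$, we have $|h-f|(n,X_n)=\mu_n$. Therefore

$$
\sum_n|w_n|=\mu,\qquad\sum_nw_n(h-f)(n,X_n)=\sum_n\mu_n(\mu_n-\mu_{n-1})\ge\frac{\mu^2}2. \tag{A11}
$$

The weight $w_n$ depends only on $X_1,\dots,X_n$. So $Y_n$ may be replaced by $C(n,X_n)$ in $\mathrm E\Gamma(f,h)$. Put $\Delta_f=\|f-f^\circ\|_{\max}$. By (A11) and the Cauchy–Schwarz inequality, every $f\in\mathcal G$ satisfies

$$
\mathrm E\Gamma(f^\circ,f)\le\alpha\Delta_f-\tfrac14\Delta_f^2,\qquad\mathrm E\Gamma(f,f^\circ)\ge\tfrac14\Delta_f^2-\alpha\Delta_f. \tag{A12}
$$

Let $Z$ be either $\Gamma(f^\circ,f)$ or $-\Gamma(f,f^\circ)$, and put $\lambda=1/(16B^2)$. We have $|Z|\le\frac54B\mu\le\frac54B^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

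$$
\mathrm Ee^{\lambda(Z-\mathrm EZ)}\le e^{\lambda^2\mathrm EZ^2}\le e^{\lambda\Delta_f^2/8}.
$$

Let $\zeta$ be the maximum of $\mathrm P_MZ-\mathrm EZ-\Delta_f^2/8$ over the $2|\mathcal G|$ choices of $f$ and $Z$. The choice $f=f^\circ$ shows that $\zeta\ge0$. Independence of the paths gives $\mathrm Ee^{\lambda M\zeta}\le2|\mathcal G|$, so

$$
\mathrm E\zeta\le16B^2\log(2|\mathcal G|)/M.
$$

By (A12), for every $f\in\mathcal G$,

$$
\mathrm P_M\Gamma(f^\circ,f)\le\alpha\Delta_f-\tfrac18\Delta_f^2+\zeta\le2\alpha^2+\zeta,
$$

$$
\mathrm P_M\Gamma(f,f^\circ)\ge\tfrac18\Delta_f^2-\alpha\Delta_f-\zeta\ge\tfrac1{16}\Delta_f^2-4\alpha^2-\zeta.
$$

By (7), $\mathrm P_M\Gamma(f_j,f^\circ)\le\max_h\mathrm P_M\Gamma(f^\circ,h)$. Hence $\Delta_{f_j}^2\le96\alpha^2+32\zeta$. Since $\|e_j\|_{\max}\le\alpha+\Delta_{f_j}$, removing the conditioning gives

$$
\mathrm E\|e_j\|_{\max}\le11\,\mathcal E_{\max}+23B\sqrt{\log(2|\mathcal G|)/M}.
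$$

Substitution in (A9) proves (11). □

**Proof of Corollary 1.** We have $|V_0-\bar V_0|=\nu_0(C^*-C^{\tau^J})$. For (7), apply Theorem 4. For (6), combine (A9), (A10) and $\|e\|_{\max}\le\sqrt N\|e\|$. Given $\tau^J$, the estimate $\widehat V_0$ has mean $\bar V_0$ and variance at most $B^2/(4M')$. □

**Proof of Proposition 1.** The states are $o,1,\dots,v,+,\dagger$. The payoffs are $g(o)=g(\dagger)=0$, $g(i)=\gamma B/2$ and $g(+)=B$. Put

$$
\delta=\tfrac16\min\{1,\sqrt{(N-1)v/K}\}.
$$

The chains are indexed by signs $\sigma_{k,i}\in\{-1,1\}$, for $1\le k<N$ and $1\le i\le v$. To generate a path, draw $(k,i)$ uniformly. The path stays at $o$ before date $k$ and visits $i$ at date $k$. It then moves to $+$ with probability $\frac12+\delta\sigma_{k,i}$ and to $\dagger$ otherwise. At all later dates it is at $\dagger$. This is a Markov chain, and $C^*(k,i)-g(i)=\gamma B\delta\sigma_{k,i}$.

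Call a rule wrong at $(k,i)$ if it exercises there when $\sigma_{k,i}=1$, or continues when $\sigma_{k,i}=-1$. In either case $(V^*-V^{\hat\tau})(k,i)\ge\gamma B\delta$. At the state $o$ we have $V^*-V^{\hat\tau}\ge Q(V^*-V^{\hat\tau})$, because $g(o)=0$. Iterating this inequality gives, for a fixed rule,

$$
\mathrm E(C^*-C^{\hat\tau})(n,X_n)\ge\frac{\gamma^NB\delta}{(N-1)v}\,\#\{(k,i):k>n,\ \hat\tau\text{ is wrong at }(k,i)\}. \tag{A13}
$$

Two sign vectors that differ in one entry give sample laws with Kullback–Leibler divergence

$$
\frac K{(N-1)v}\,2\delta\log\frac{1+2\delta}{1-2\delta}\le\frac{16K\delta^2}{(N-1)v}<\frac12.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. With uniformly random signs, the method is therefore wrong at each $(k,i)$ with probability at least $1/4$.

The norm $\|C^*-C^{\hat\tau}\|$ is at least the average over $n$ of the left side of (A13). The average of $(N-1-n)/(N-1)$ over $0\le n<N$ is $1/2$. So the expected norm, averaged over the signs, is at least $\gamma^NB\delta/8$. □

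**Proof of Proposition 2.** The chains are indexed by $\theta\in\{0,1\}^{2K}$. From $x_0$ the path moves to $(i,1)$, with $i$ uniform on $\{1,\dots,2K\}$. From $(i,n)$ it moves to $(i,n+1)$ with probability $1-2\theta_i/N$. Otherwise it moves to an absorbing state with zero payoff. Put

$$
g(i,n)=\gamma^{N-n}B\,\frac{N+n}{2N}.
$$

Let $f=g$ on $D$ and $f(0,x_0)=\gamma g(1,1)$. Then $\tau(f)$ exercises immediately. At date $n<N$ and state $(i,n)$,

$$
|C^{\tau(f)}-f|=\gamma^{N-n}B\left|\frac1{2N}-\frac{2\theta_i}N\cdot\frac{N+n+1}{2N}\right|\le\frac{2B}N.
$$

The difference vanishes at the other reachable states.

Fix $1\le k\le N/4$ and a label $i$. Let $t\ge k$ be the first date at which $\hat\tau$ exercises along the states $(i,\cdot)$. In units of $\gamma^{N-k}B$, the value of $\hat\tau$ at $(i,k)$ is

$$
(1-2\theta_i/N)^{t-k}\,\frac{N+t}{2N}.
$$

The optimal value is $1$ if $\theta_i=0$, and at least $1/2$ if $\theta_i=1$. If $t\le3N/4$, the loss for $\theta_i=0$ is at least $1/8$. If $t>3N/4$, then $t-k>N/2$, and the loss for $\theta_i=1$ is at least $1/2-1/e>1/8$.

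Draw $\theta$ uniformly. With probability at least $1/2$, the label $i$ is absent from the sample. Given this event, $t$ is independent of $\theta_i$, which is still uniform. So the expected loss at $(i,k)$ is at least $1/32$ units.

For every $\theta$ we have $\mathrm P(X_k=(i,k))\ge1/(4K)$. Summing over $i$ shows that $(C^*-C^{\hat\tau})(k-1,X_{k-1})$ has expectation at least $\gamma^NB/64$. This holds for $\lfloor N/4\rfloor\ge N/8$ dates, and averaging over dates proves the claim. □

**Proof of Proposition 3.** Let $X_n=n$. Put $g(n)=B/4$ for $n\le N-2$, $g(N-1)=B$ and $g(N)=0$.

If $\tau^j$ exercises at all dates $n\le N-1-j$, then $C^{\tau^j}(n,n)=\gamma B/4$ for $n\le N-2-j$. So $\tau^{j+1}$ exercises at all dates $n\le N-2-j$. The premise holds at $j=1$ for immediate exercise. If $\tau^1$ holds to maturity, then $C^{\tau^1}=0$, and the premise holds at $j=2$.

In both cases $C^{\tau^J}(n,n)\le B/4$ for $0\le n\le N-2-J$. At these dates $C^*(n,n)\ge\gamma^NB\ge B/2$. There are $N-1-J\ge N/4$ such dates, so $\|C^*-C^{\tau^J}\|\ge B/8$. □
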